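# The Limits of Vector Arithmetic: Retrieval Capacity of Dual Encoders in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How large a corpus can a $d$-dimensional embedding support, and can any method enforce a filter better than adding a vector to the query? We study these questions in a Gaussian model of arbitrary latent dimension. The relevant document has correlation $\rho<1$ with the filter and competes with $n$ documents that are independent of the filter. The encoders are fixed before the filter and corpus are drawn, and scores are inner products. The encoders may be nonlinear, asymmetric and of infinite precision, and no margin is assumed.

We prove that any constant recall forces $\log n=O(\rho^2d+\log d)$ when $\rho$ is bounded away from $1$. For weak filters we find the leading constant: as $\rho\to0$, the largest reliably achievable value of $(\log n)/d$ is $(1+o(1))\rho^2/2$, and vector addition attains it. For very strong filters, vector addition is far from optimal. As $\rho\to1$ its exponent grows logarithmically, whereas a hashing encoder, applied when the query topic is fixed, attains an exponent of order $(1-\rho)^{-1/2}$.

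## 1 Introduction

A user who searches for *shoes* with the filter *Nike* wants one document to outrank many near misses, namely the shoes of other brands. The paper *Filtered Semantic Search via Vector Arithmetic* [FSS] proposes to add a learned filter direction to the query vector. Its analysis models the embeddings as Gaussian and shows that dimension $d$ then supports a corpus of size exponential in $d$. It also suggests, on information-theoretic grounds, that isotropic embeddings are the right geometry for search.

That analysis concerns one method. It does not say whether another encoder, or another way of combining query and filter, could do much better. The question cannot be settled by counting bits, because one real coordinate can store a whole document. Without noise, two dimensions distinguish any number of documents: place them on a circle. For this reason, known lower bounds for top-$k$ retrieval that grow with the corpus assume a margin or a bounded precision.

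We show that noise alone limits the corpus size. We place the Gaussian assumption on the latent content of the documents and let the encoders be arbitrary. Our contributions, all in this model, are as follows.

1. **A converse for every dual encoder.** At each fixed correlation $0<\rho<1$, constant Recall@$k$ requires $d=\Omega(\log(n/k))$. The exponential law of [FSS] is therefore optimal in order.

2. **Vector addition is optimal for weak filters.** Reliable retrieval requires $(2-o(1))\rho^{-2}\log n$ dimensions, in the limit $n\to\infty$ followed by $\rho\to0$. Vector addition matches the constant $2$.

3. **Vector addition is not optimal for very strong filters.** For a fixed topic and $\rho\to1$, a discrete encoder supports $\exp(\Omega(d/\sqrt{1-\rho}))$ documents. The exponent of vector addition is only $\frac d2\log\frac1{1-\rho^2}$.

## 2 Background and Related Work

Luan et al. (2021) and Reimers & Gurevych (2021) study how dimension affects retrieval for random projections and random vectors. For free embeddings, dimension $2k+1$ realizes every top-$k$ set (Alon, Frankl & Rödl, 1985). Weller et al. (2025) and Bangachev, Bresler, Kogan & Polyanskiy (arXiv:2605.23556) prove lower bounds that grow with $n$, but these disappear as the margin tends to zero. Lower bounds for the Johnson–Lindenstrauss lemma (Larsen & Nelson, 2017) require numerical distances to be preserved, which ranking does not. Identification capacity with a bounded number of stored *bits* is studied by Westover & O'Sullivan (2008) and Tuncel (2009).

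The precision-free notion of dimension is sign-rank. Hatami, Hosseini & Meng (2023) and Frick, Hosseini & Vasileuski (arXiv:2604.01510) bound the sign-rank of gap Hamming distance, where every pair satisfying the promise must be classified correctly. The rectangle method of Alon, Pach, Pinchasi, Radoičić & Sharir (2005) tolerates exponentially small errors. In retrieval, an encoder may give up on a constant fraction of the relevant pairs. To our knowledge, no bound of the right order was known in that regime.

Our main analytic tool is a vector-valued relative of reverse hypercontractivity (Borell, 1982; Mossel et al., 2006), proved by a drift argument in the style of Föllmer and Lehec. Our rescaling lemma is a one-sided variant of the transform of Forster (2002). The analysis of Algorithm 1 is Shannon's random coding argument. Algorithm 2 uses the arg-max hash familiar from cross-polytope hashing (Andoni et al., 2015).

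## 3 Method

**Problem** Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. The *topic* $t$ is an arbitrary random vector in $\mathbb R^m$. The *filter* $f$ and the vectors $\xi,g_1,\dots,g_n$ are standard Gaussians in $\mathbb R^m$, independent of each other and of $t$. The corpus consists of

- one *relevant document* $t+\rho f+\sigma\xi$, and
- $n$ *near misses* $t+g_i$, which share the topic but are unrelated to the filter.

The case $t=0$ also describes search against wholly irrelevant documents, with $f$ standing for the combined query. After document lengths are normalized, this is the generative model of [FSS].

A *dual encoder* of dimension $d$ is a pair of Borel maps $\psi,\phi$ into $\mathbb R^d$. It gives document $x$ the score $\langle\psi(t,f),\phi(x)\rangle$. Its Recall@$k$ is the probability that the relevant document is among the top $k$, with ties broken uniformly at random. The definition covers cosine similarity, concatenation of query and filter, and probes trained on separate data. With one extra coordinate it covers Euclidean distance.

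A rate $R$ is *achievable* if, for $t=0$, some sequence of encoders has Recall@1 tending to $1$ with $n=\lfloor e^{Rd}\rfloor$ as $d\to\infty$. The latent dimension $m$ may grow arbitrarily fast. The *capacity* $\mathsf C(\rho)$ is the supremum of the achievable rates. Logarithms are natural.

**Intuition** Build the relevant document gradually, as a Brownian path. While its noise is being added, a drift can cancel its correlation with the filter, which turns it into a near miss. The drift acts in all $m$ latent directions. At each moment, however, the expected document vector responds to at most $d$ of them. The price of ignoring the drift should therefore depend on $d$ and not on $m$.

This argument controls moments of the score, while retrieval depends on whether the score exceeds a threshold. We connect the two by rescaling the document vectors, which creates a margin on average where none was assumed.

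**Algorithm** We compare two encoders. The first is vector addition on a linear embedding.

---

**Algorithm 1** Vector addition

1. Let $\Pi$ keep the first $d-1$ coordinates.
2. Encode a document $x$ as $(\Pi x,\ |\Pi x|^2)$.
3. Encode the query as $(2\Pi(t+f/\rho),\ -1)$. This ranks documents by distance to $\Pi(t+f/\rho)$.

---

The second hashes blocks of coordinates. The query uses only the blocks where its own hash is stable.

---

**Algorithm 2** Selective hashing, for $t=0$

1. Set $Q=\lfloor e^{\rho/(24\sigma)}\rfloor$ and $\Delta=1/(6\sqrt{\log Q})$. Let $e_1,\dots,e_Q$ be equally spaced on the unit circle. Take $\lfloor d/2\rfloor$ disjoint blocks of $Q$ latent coordinates.
2. In each block, a document outputs $e_i$, where $i$ indexes its largest coordinate.
3. The query does the same with $f$ if its two largest coordinates differ by at least $\Delta$. Such a block is *active*. In the other blocks the query outputs $0$.
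4. Concatenate the outputs, padding with a zero if $d$ is odd.

---

## 4 Theory

Our main result holds for every latent dimension and every topic distribution.

**Theorem 1.** *Consider any dual encoder of dimension $d$ in the model of Section 3.*

*(a) For every $\rho_0<1$ and $a>0$ there is $C=C(\rho_0,a)$ such that, if $\rho\le\rho_0$ and Recall@$k$ is at least $a$, then*
$$\log(n/k)\le C\,(\rho^2d+\log 2d).$$

*(b) There is an absolute constant $C$ such that, if $\rho\le1/4$, $0<\eta\le1/200$ and Recall@$k$ is at least $1-\eta$, then*
$$\log(n/k)\le\Big(\tfrac12+C(\rho+\sqrt\eta)\Big)\rho^2d+C\eta^{-1/2}\log 2d .$$

The two algorithms give the complementary bounds, proved in Appendix D.

**Theorem 2.** *Let $n=\lfloor e^{Rd}\rfloor$ with $R>0$, let $d\to\infty$, and let $m$ be large enough to run the algorithm.*

*(a) For any topic distribution, Algorithm 1 has Recall@1 tending to $1$ if $R<\log(1/\sigma)$.*

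*(b) For $t=0$, Algorithm 2 has Recall@1 tending to $1$ if $R<\frac{\rho}{160\sigma}-\frac12$.*

We derive Theorem 1 from a statement about a single pair of vectors. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Let $P_\varepsilon$ be the law of two jointly Gaussian standard vectors with cross-covariance $\varepsilon I$. A *$D$-dimensional test* is a set
$$A=\{(f,x):\langle\psi(f),\phi(x)\rangle>0\},$$
where $\psi,\phi:\mathbb R^m\to\mathbb R^D$ are Borel and take finitely many values.

**Proposition 3.** *Let $A$ be a $D$-dimensional test.*

*(a) If $\rho\le\rho_0<1$ and $P_\rho(A)\ge a$, then $\log\frac1{P_0(A)}\le C(\rho_0,a)(\rho^2D+\log2D)$.*

*(b) If $\rho\le1/4$, $0<\eta\le1/100$ and $P_\rho(A)\ge1-\eta$, then*
$$\log\tfrac1{P_0(A)}\le\big(\tfrac12+C(\rho+\sqrt\eta)\big)\rho^2D+C\eta^{-1/2}\log2D.$$

The first ingredient makes the drift argument precise. Its proof is in Appendix A. For $|\varepsilon|<1$ and $0<\kappa\le1/4$, define
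$$p=(1-\varepsilon^2)^{-\frac1{2\kappa(1-\kappa)}},\qquad K=-\tfrac12\log(1-2\kappa).$$

**Lemma 4.** *Let $F,H$ be Borel maps from $\mathbb R^m$ to the unit ball of $\mathbb R^D$, and let $(\xi,\zeta)\sim P_\varepsilon$. Then*
$$\mathbb E\,\langle F(\xi),H(\zeta)\rangle_+^{1/\kappa}\ \ge\ e^{-(p-1)KD}\Big(\mathbb E\,\langle F(\xi),\mathbb EH\rangle_+^{1/\kappa}\Big)^p .$$

To apply it we need bounded vectors with a positive mean score. For a finitely supported probability measure $\mu$ on $\mathbb R^D$, write
$$\mu[y]=\mu\{u:\langle y,u\rangle>0\}.$$
Call a finite set $Y$ *$\alpha$-heavy* for $\mu$ if $\mu[y]\ge\alpha>0$ for every $y$ in the **convex hull** of $Y$. The next lemma is proved in Appendix B.

**Lemma 5.** *An $\alpha$-heavy set can be split into at most $2D$ parts with the following property. For each part there are maps $y\mapsto\tilde y$ and $u\mapsto\tilde u$ into the unit ball of $\mathbb R^D$ such that, for every $y$ in the part and every atom $u$ of $\mu$,*
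$$\langle\tilde y,\tilde u\rangle>0\ \Rightarrow\ \langle y,u\rangle>0,\qquad\text{and}\qquad\langle\tilde y,\mathbb E_\mu\tilde u\rangle\ge\frac{\alpha}{8D^{3/2}}.$$

Together these give a bound with no margin assumption.

**Lemma 6.** *Let $\psi,\phi$ define a $D$-dimensional test $A$, and let $\mu$ be the law of $\phi$ under $\gamma$. Suppose $B$ is a disjoint union of Borel sets $B_1,\dots,B_N$, and each $\psi(B_i)$ is $\alpha$-heavy for $\mu$. With $\beta=\alpha/(16D^2)$,*
$$P_\varepsilon(A)\ge\big(\gamma(B)\,\beta^{1/\kappa}\big)^p\,\big(Ne^{KD}\big)^{-(p-1)}.$$

*Proof.* Apply Lemma 5 to $\psi(B_i)$. Choose a part whose preimage in $B_i$ has measure at least $\gamma(B_i)/2D$. Let $F=\tilde\psi$ on that preimage and $F=0$ elsewhere, and let $H=\tilde\phi$. Since $1/\kappa\ge4$,
$$\mathbb E\langle F,\mathbb EH\rangle_+^{1/\kappa}\ge\frac{\gamma(B_i)}{2D}\Big(\frac{\alpha}{8D^{3/2}}\Big)^{1/\kappa}\ge\gamma(B_i)\beta^{1/\kappa}.$$
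The function $\langle F,H\rangle_+^{1/\kappa}$ is at most the indicator of $A\cap(B_i\times\mathbb R^m)$. Apply Lemma 4, sum over $i$, and use $\sum_i\gamma(B_i)^p\ge N^{1-p}\gamma(B)^p$. ∎

The number of classes enters only through the power $p-1$, which is small for weak correlations. The last ingredient, proved in Appendix C, supplies the heavy sets.

**Lemma 7.** *Let $\mu,\nu$ be finitely supported probability measures on $\mathbb R^D$, and let $0<\theta<1$. The following hold with an absolute constant $C$.*

*(i) Any finite set of vectors $y$ with $\mu[y]\ge\theta$ splits into at most $(C/\theta)^{2D}$ sets that are $\theta/2$-heavy.*

*(ii) If $\eta\le1/100$ and $\mu[y]\ge1-4\eta$ on the support of $\nu$, then at least half the mass of $\nu$ is covered by at most $3e^{C\eta D}$ sets that are $1/2$-heavy.*

*(iii) There is a point $c$ with $\nu[c]\ge\mathbb E_{u\sim\mu}\nu[u]-\theta$ such that $\langle y,c\rangle>0$ implies $\mu[y]\ge(\theta/C)^{CD}$, for all $y\in\mathbb R^D$.*

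*Proof of Proposition 3 for $\rho\le1/4$.* Let $z\sim\mathcal N(0,\rho I)$ be independent of $(\xi,\zeta)$, and put
$$f=z+\sqrt{1-\rho}\,\xi,\qquad x=z+\sqrt{1-\rho}\,\zeta .$$
If $(\xi,\zeta)\sim P_0$, then $(f,x)\sim P_\rho$. If $(\xi,\zeta)\sim P_\varepsilon$ with $\varepsilon=-\rho/(1-\rho)$, then $(f,x)\sim P_0$. Let $\mu_z$ be the law of $\phi(x)$ given $z$, so that $P_\rho(A)=\mathbb E\,\mu_z[\psi(f)]$.

We apply Lemma 6 to $(\xi,\zeta)$ for each fixed $z$, using a set $B_z$ of measure at least $b(z)$ and parameters $N,\alpha$ that do not depend on $z$. Averaging over $z$ with Jensen's inequality gives
$$\log\frac1{P_0(A)}\le p\log\frac1{\mathbb E\,b(z)}+\frac p\kappa\log\frac{16D^2}{\alpha}+(p-1)(KD+\log N).\tag{1}$$

For (a), take $B_z=\{\xi:\mu_z[\psi(f)]\ge a/2\}$ and $b(z)=\gamma(B_z)$. Then $\mathbb E\,b\ge a/2$. Lemma 7(i) gives $\alpha=a/4$ and $\log N=O(D\log(2/a))$. With $\kappa=1/4$ we have $p-1=O(\rho^2)$, and (1) is the claim.

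For (b), the set $\{\xi:\mu_z[\psi(f)]\ge1-4\eta\}$ has expected measure at least $3/4$, by Markov's inequality. Lemma 7(ii) keeps at least half of it, so $\mathbb E\,b\ge3/8$, $\alpha=1/2$ and $\log N=O(1+\eta D)$. Choose $\kappa=\min(1/4,\rho+\sqrt\eta)$, which is at least $\max(\rho,\sqrt\eta)$. Then
$$p-1=(1+O(\kappa))\frac{\rho^2}{2\kappa},\qquad K=(1+O(\kappa))\kappa .$$
The last term of (1) is therefore at most $(\frac12+O(\kappa+\eta/\kappa))\rho^2D+O(1)$. The other two terms are $O(\eta^{-1/2}\log2D)$. ∎

For $\rho\ge1/2$ this argument would need $|\varepsilon|\ge1$. We instead split the noise into $T$ increments. Each has standard deviation of order $T^{-1/2}$, but needs to cancel only $\rho/T$ of the covariance.

*Proof of Proposition 3(a) for $1/4<\rho\le\rho_0$.* Set
$$T=\lceil9/(1-\rho_0)^2\rceil,\qquad h=\frac{1-\rho}T,\qquad s_l=\rho+lh,\qquad\theta=\frac a{2T}.$$
Let $G(s,c)$ be the law of a centered Gaussian pair $(f,z)$ with covariances $I$ and $sI$ and cross-covariance $cI$. Since $s_T=1$, we have $G(s_T,\rho)=P_\rho$ and $G(s_T,0)=P_0$.

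*Step 1: encoders for unfinished documents.* Put $\phi_T=\phi$. Suppose $\phi_{l+1}$ has been defined and takes finitely many values. For each $z$, let $\mu_z$ be the law of $\phi_{l+1}(z+\sqrt h\,\zeta)$ with $\zeta\sim\gamma$. Let $\nu_z$ be the law of $\psi(f)$ given $z$ under $G(s_l,\rho)$. By Lemma 7(iii) we can choose $\phi_l(z)$ so that, with $\alpha=(\theta/C)^{CD}$,
$$\nu_z[\phi_l(z)]\ge\mathbb E_{u\sim\mu_z}\nu_z[u]-\theta,\tag{2}$$
$$Y_z=\{y\in\psi(\mathbb R^m):\langle y,\phi_l(z)\rangle>0\}\ \text{ is $\alpha$-heavy for }\mu_z.\tag{3}$$
Both conditions depend on $\phi_l(z)$ only through $Y_z$. There are finitely many possible sets $Y_z$, and for each one the conditions are Borel in $z$. Fix a representative point for each possible set, and select the first that works. This makes $\phi_l$ Borel and finitely valued.

Let $A_l$ be the test defined by $\psi$ and $\phi_l$. Adding an independent increment $\sqrt h\,\zeta$ to $z$ turns $G(s_l,\rho)$ into $G(s_{l+1},\rho)$. So (2) gives
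$$G(s_l,\rho)(A_l)\ge G(s_{l+1},\rho)(A_{l+1})-\theta,$$
and hence $G(s_0,\rho)(A_0)\ge a/2$.

*Step 2: removing the correlation.* Put $c_l=\rho(1-l/T)$ and $\pi_l=G(s_l,c_l)(A_l)$. Then $\pi_0\ge a/2$ and $\pi_T=P_0(A)$. Under $G(s_l,c_l)$ we can write
$$f=(c_l/s_l)z+\sqrt{v_l}\,\xi,\qquad v_l=1-c_l^2/s_l\ge1-\rho .$$
Take $(\xi,\zeta)\sim P_\varepsilon$ independent of $z$, with $\varepsilon=-\rho/(T\sqrt{hv_l})$. Then $(f,z+\sqrt h\,\zeta)$ has law $G(s_{l+1},c_{l+1})$. Also $\varepsilon^2\le1/(T(1-\rho)^2)\le1/9$, so $\kappa=1/4$ gives $p\le2$ and $K\le1$.

Fix $z$. By (3), Lemma 6 applies to $A_{l+1}$ with $N=1$ and $B=\{\xi:(f,z)\in A_l\}$. Averaging over $z$,
$$\pi_{l+1}\ge(\pi_l\beta^4)^2e^{-D}.$$
Since $\log(1/\beta)=O(D\log(T/a))$, iterating gives
$$\log\frac1{P_0(A)}=O\big(2^TD\log(T/a)\big).\tag{4}$$
As $\rho>1/4$, this is the claim. ∎

*Proof of Theorem 1.* Let $r$ be the recall. Fix a topic $t$ at which the conditional recall is at least $r$, and write $S(f,x)=\langle\psi(t,f),\phi(t+x)\rangle$. For $0<\delta<1$ define
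$$\tau(f)=\inf\{v:\gamma\{x:S(f,x)>v\}\le\delta\}.$$
Given $f$, a near miss scores above $\tau(f)$ with probability at most $\delta$, and scores at least $\tau(f)$ with probability at least $\delta$.

Suppose the relevant document scores at most $\tau(f)$. The number $M$ of near misses that score at least as high stochastically dominates a $\mathrm{Bin}(n,\delta)$ variable. The relevant document then reaches the top $k$ with probability at most $\mathbb E\frac k{M+1}\le\frac k{(n+1)\delta}$. Therefore
$$P_\rho(S>\tau)>r-\frac k{n\delta},\qquad P_0(S>\tau)\le\delta .$$
Choose $v>0$ so small that the first inequality holds for $\{S>\tau+v\}$, and such that $\{S=\tau+v\}$ is null under both laws. Approximate $\psi,\phi,\tau$ pointwise by finitely valued maps. By bounded convergence, we obtain a $(d+1)$-dimensional test $A$ with
$$P_\rho(A)\ge r-\frac k{n\delta},\qquad P_0(A)\le2\delta.$$

For (a), take $\delta=2k/(an)$ and apply Proposition 3(a) with $a/2$. For (b), take $\delta=k/(\eta n)$ and apply Proposition 3(b) with $2\eta$. If the chosen $\delta$ is at least $1$, the claim is immediate. ∎

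## 5 Consequences and Limitations

**Capacity** Theorems 1(a) and 2(a) show that $0<\mathsf C(\rho)<\infty$ for every $\rho\in(0,1)$. Letting $d\to\infty$ and then $\eta\to0$ in Theorem 1(b) gives
$$\tfrac12\rho^2\ \le\ \log\tfrac1\sigma\ \le\ \mathsf C(\rho)\ \le\ \tfrac12\rho^2+O(\rho^3)\qquad(\rho\le1/4).$$
For weak filters, no choice of document encoder or query rewriting improves the leading term of vector addition. Asymptotically, halving the strength of such a filter quadruples the dimension needed.

**Strong filters** Theorem 2(b) shows that $\mathsf C(\rho)/\log(1/\sigma)\to\infty$ as $\rho\to1$. Thus an isotropic Gaussian source is not always best served by the linear embedding. With our constants, the advantage appears only at very small noise.

**Limitations** We do not determine $\mathsf C(\rho)$ at a fixed $\rho$. As $\rho\to1$, the lower bound is of order $(1-\rho)^{-1/2}$, while (4) gives only $\exp(O((1-\rho)^{-2}))$. The constants are not sharp enough for numerical predictions about particular transformers. The converse also requires the document encoder to be fixed before the filter is drawn, as a frozen pre-trained model is, and neither encoder may inspect the corpus being searched.

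## A Proof of Lemma 4

Let $Z_s$ be a standard Brownian motion in $\mathbb R^m$. Set $\zeta=Z_1$ and $\xi=\varepsilon Z_1+\sqrt{1-\varepsilon^2}\,\xi'$, with $\xi'\sim\gamma$ independent of $Z$. The vector
$$\omega_s=\frac{\xi-\varepsilon Z_s}{\sqrt{1-\varepsilon^2s}}$$
is standard Gaussian and independent of $Z_s$. In the filtration enlarged by $\xi$, Gaussian conditioning gives
$$dZ_s=w_s\,ds+dW_s,\qquad w_s=\frac{\varepsilon\,\omega_s}{\sqrt{1-\varepsilon^2s}},$$
where $W$ is a Brownian motion.

Let $c(s,z)=\int H(z+\sqrt{1-s}\,y)\,d\gamma(y)$. For $s<1$ this function is smooth and solves the backward heat equation. Its derivatives are bounded when $s$ is bounded away from $1$. Let $J_s$ be its $D\times m$ Jacobian at $(s,Z_s)$, and let $\Pi_s$ project onto the row space of $J_s$. The process $M_s=\langle F(\xi),c(s,Z_s)\rangle$ lies in $[-1,1]$ and satisfies
$$dM_s=\langle g_s,\Pi_sw_s\rangle\,ds+\langle g_s,dW_s\rangle,\qquad g_s=J_s^{\top}F(\xi).$$

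Put $r=1/\kappa\ge4$ and $U(s)=\mathbb E(M_s)_+^r$. We may assume $U(0)>0$. By Itô's formula, and then by minimizing over $|g|$,
$$U'=\mathbb E\Big[rM_+^{r-1}\langle g,\Pi w\rangle+\tfrac{r(r-1)}2M_+^{r-2}|g|^2\Big]\ \ge\ -\frac{\mathbb E\big[M_+^r|\Pi w|^2\big]}{2(1-\kappa)}.$$

The projection $\Pi_s$ has rank at most $D$ and depends only on $Z_s$. So $\chi=|\Pi_s\omega_s|^2$ satisfies $\mathbb Ee^{\kappa\chi}\le e^{KD}$. Jensen's inequality for the probability density $M_+^r/U$, together with $M_+\le1$, gives
$$\frac{\mathbb E[M_+^r\chi]}U\le\frac1\kappa\log\frac{\mathbb E[M_+^re^{\kappa\chi}]}U\le\frac V\kappa,\qquad V:=KD+\log\frac1U .$$
Consequently
$$V'(s)\le\frac{\varepsilon^2}{1-\varepsilon^2s}\cdot\frac{V(s)}{2\kappa(1-\kappa)}.$$
By Grönwall's inequality, $U$ stays positive and $V(s)\le pV(0)$ for all $s<1$. As $s\to1$, martingale convergence gives $c(s,Z_s)\to H(\zeta)$ almost surely. The lemma follows by bounded convergence. ∎

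## B Proof of Lemma 5

Let $Y$ be $\alpha$-heavy, and let $\mathcal Y$ be its convex hull. Expectations are over $u\sim\mu$.

*Removing zero scores.* Since $0\notin\mathcal Y$, some vector $e$ has $\langle y,e\rangle>0$ on $\mathcal Y$. Replace each atom $u$ by $u-\delta e$. For small $\delta>0$, the set $Y$ remains $\alpha$-heavy, because strict inequalities are open and $\mathcal Y$ is compact. A score that is positive after the shift was positive before it. By avoiding finitely many values of $\delta$, we may assume $\langle y,u\rangle\ne0$ for every $y\in Y$ and every atom $u$. Fix $\iota>0$ with $\langle y,u\rangle^2\ge2\iota|y|^2$ for all these pairs.

*A fixed point.* Consider the compact convex sets
$$\Omega=\{\omega:\operatorname{supp}\mu\to[0,1/\alpha]\ :\ \mathbb E\omega=1\},\qquad\mathcal S=\{\Sigma:\iota I\preceq\Sigma\preceq(\iota+\max|u|^2)I\}.$$
For $\Sigma\in\mathcal S$ define
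$$r_\Sigma(u)=\min\Big(1,\frac{\sqrt{2D}}{|\Sigma^{-1/2}u|}\Big),\qquad\Omega_\Sigma=\{\omega\in\Omega:\mathbb E[\omega r_\Sigma\langle y,u\rangle]\ge0\ \text{ for all }y\in\mathcal Y\}.$$
For a single $y\in\mathcal Y$, the weight $\mathbf 1\{\langle y,u\rangle>0\}/\mu[y]$ belongs to $\Omega$ and satisfies the inequality. By the minimax theorem, $\Omega_\Sigma$ is nonempty. The correspondence
$$(\omega,\Sigma)\mapsto\Omega_\Sigma\times\{\iota I+\mathbb E[\omega r_\Sigma^2uu^\top]\}$$
on $\Omega\times\mathcal S$ has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(\omega,\Sigma)$.

Put
$$v=r_\Sigma(u)\Sigma^{-1/2}u,\qquad\tilde y=\frac{\Sigma^{1/2}y}{|\Sigma^{1/2}y|},\qquad\ell=\langle\tilde y,v\rangle .$$
Then $|v|\le\sqrt{2D}$, the sign of $\ell$ is that of $\langle y,u\rangle$, and $\mathbb E[\omega\ell]\ge0$.

We have $\mathbb E[\omega|v|^2]=\operatorname{tr}(I-\iota\Sigma^{-1})\le D$, and $|v|^2=2D$ wherever $r_\Sigma<1$. So the set $\{r_\Sigma=1\}$ has $\omega\mu$-measure at least $1/2$. For $y\in Y$ this gives $X:=\mathbb E[\omega r_\Sigma^2\langle y,u\rangle^2]\ge\iota|y|^2$, and therefore
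$$\mathbb E[\omega\ell^2]=\frac X{X+\iota|y|^2}\ge\frac12 .$$

*Creating a positive mean.* The vector $\mathbb E[\omega\ell v]$ has inner product at least $1/2$ with the unit vector $\tilde y$. Hence some coordinate $i$ and sign $\varsigma$ satisfy $\varsigma\,\mathbb E[\omega\ell v_i]\ge1/(2\sqrt D)$. Split $Y$ according to $(i,\varsigma)$, and for that part set
$$\tilde u=\frac{\alpha\,\omega(u)}2\Big(1+\frac{\varsigma v_i}{\sqrt{2D}}\Big)\frac v{\sqrt{2D}} .$$
This is a nonnegative multiple of $v$ with norm at most $1$, and
$$\langle\tilde y,\mathbb E\tilde u\rangle=\frac\alpha{2\sqrt{2D}}\Big(\mathbb E[\omega\ell]+\frac{\varsigma\,\mathbb E[\omega\ell v_i]}{\sqrt{2D}}\Big)\ge\frac\alpha{8D^{3/2}}.\qquad∎$$

## C Proof of Lemma 7

Open halfspaces through the origin have VC dimension $D$, as do their complements. We use three standard facts about such classes.

- Any probability measure is approximated within $\theta$, on every member of the class, by the empirical measure of some $O(D/\theta^2)$ points (Talagrand, 1994).
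- The class induces at most $(ej/D)^D$ patterns on $j\ge D$ points (Sauer's lemma).
- For $j\ge\max(D,16)$, the probability that $j$ independent samples miss some member of measure greater than $1/2$ is at most $2(2ej/D)^D2^{-j/4}$ (Blumer, Ehrenfeucht, Haussler & Warmuth, 1989).

The vectors $y$ that induce a given pattern on a sample form a convex set. The first two facts therefore give:

$(\ast)$ $\mathbb R^D$ splits into at most $N=(C/\theta)^{2D}$ convex cells, on each of which $\mu[\cdot]$ varies by at most $\theta/2$.

*(i)* Group the vectors by their cell in $(\ast)$.

*(ii)* Draw $j=C_0D$ points from $\mu$. Call the sample *good* if every $y$ that is positive on all its points has $\mu[y]\ge1/2$. For a large absolute constant $C_0$, the third fact shows that the sample is good with probability at least $1-\frac12e^{-j/10}$. The atoms of $\nu$ that are positive on a good sample form a $1/2$-heavy set, since positivity on the sample is a convex condition.

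A fixed atom of $\nu$ is positive on the whole sample with probability at least $(1-4\eta)^j\ge e^{-5\eta j}\ge e^{-j/20}$. So the probability that this happens and the sample is good is at least $\frac12e^{-5\eta j}$. The good samples among $\lceil2e^{5\eta j}\rceil$ independent ones thus cover expected $\nu$-mass at least $1-1/e>1/2$.

*(iii)* Apply $(\ast)$ to $\nu$. The cells of $\mu$-mass less than $\theta/2N$ have total mass at most $\theta/2$. So some other cell contains an atom $u_0$ of $\mu$ with $\nu[u_0]\ge\mathbb E_\mu\nu[u]-\theta/2$.

Condition $\mu$ on that cell. By the centerpoint theorem, there is a point $c$ such that every closed halfspace containing $c$ has conditional mass at least $1/(D+1)$. This point lies in the convex hull of the atoms in the cell, and hence in the cell. Thus $\nu[c]\ge\nu[u_0]-\theta/2$.

Finally, if $\langle y,c\rangle>0$, the halfspace $\{u:\langle y,u\rangle\ge\langle y,c\rangle\}$ shows that $\mu[y]\ge\theta/(2N(D+1))$. Enlarging $C$ gives the claim. ∎

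## D Proof of Theorem 2

*(a)* For a document $x$, put $y=\Pi(x-t)$. Let $\ell(y)$ be the log-likelihood ratio of $\mathcal N(\rho\Pi f,\sigma^2I)$ to $\mathcal N(0,I)$. Up to a term depending only on $f$, it equals $-\frac{\rho^2}{2\sigma^2}|y-\Pi f/\rho|^2$. So Algorithm 1 ranks documents by $\ell$.

For the relevant document, $\ell/d\to\log(1/\sigma)$ in probability, by the law of large numbers. For a near miss, $\mathbb Ee^\ell=1$. Choose $R<R'<\log(1/\sigma)$. The probability that some near miss has $\ell\ge R'd$ is at most $ne^{-R'd}\to0$.

*(b)* Since $R>0$, the hypothesis gives $\rho/\sigma>80$, so $Q\ge28$. Write $L=\log Q$ and $b=\lfloor d/2\rfloor$.

A block is active with probability at least $1/2$. To see this, condition on the second largest coordinate $y$ of $f$ in the block. The largest is then a standard Gaussian conditioned to exceed $y$. The Gaussian hazard rate at $v$ is at most $v_++1$, so the gap is below $\Delta$ with probability at most $\Delta(y_++2)$. Moreover,
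$$\mathbb Ey_++2\le\sqrt{2\log(Q+1)}+2\le3\sqrt L .$$

In an active block, the relevant document's label differs from the query's with probability at most
$$Q\exp\Big(-\frac{\rho^2\Delta^2}{4\sigma^2}\Big)\le Q^{-3},$$
because $\rho/\sigma\ge24L$.

Define a document's *loss* as the number of active blocks minus its score. An active block contributes $0$ if the labels match. Otherwise it contributes between $1-\cos(2\pi/Q)\ge8/Q^2$ and $2$. The blocks are independent. Hence, with probability tending to $1$, at least $0.4b$ blocks are active and the relevant document has loss at most $3bQ^{-3}$.

A near miss with so small a loss has at most $3b/(8Q)\le0.1b$ mismatches among the active blocks. It must therefore match the query in at least $0.3b$ blocks. Its labels are independent and uniform, so this has probability at most $2^bQ^{-0.3b}$. By a union bound, the recall tends to $1$ whenever $R<\frac12(0.3L-\log2)$. Since $L\ge\rho/(24\sigma)-0.04$, this threshold exceeds $\frac\rho{160\sigma}-\frac12$. ∎
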